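# Graph Search With Predictions: Efficient Algorithms on Minor-Free Graphs and Hardness in General

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction at distance $\eta$ from the target lets us search a sorted array with $O(\log \eta)$ queries. Dinitz and Dong showed that $O(k\log\eta)$ queries suffice on trees of pathwidth $k$, and that some trees need this many. We study unweighted graphs, where a query returns an arbitrary first step of a shortest path to the target, and we compete with the best strategy for the *given* graph.

Our main result is a deterministic polynomial-time algorithm for graphs that exclude a fixed minor, such as planar graphs. For every $\rho\ge\max\{\eta,2\}$, it is within a factor $O(\log\rho)$ of the best worst-case strategy that is told $\eta$ and queries within distance $\rho$ of the prediction. Against unrestricted strategies, the factor is logarithmic in the diameter. The same method gives $O(k\log(\eta+2))$ queries on these graphs, where $k$ is the largest pathwidth of a *subtree*.

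We also prove two lower bounds for deterministic polynomial-time algorithms, assuming $\mathrm{FPT}\neq\mathrm{W}[1]$. On general graphs, they need $\Omega(\eta)$ queries on instances where $O(\log\eta)$ suffice. On planar graphs with a given set of possible targets, our approximation factor is optimal up to a $\log\log\rho$ factor.

## 1 Introduction

An algorithm with predictions receives a guess about its input, and its cost should grow slowly with the error of that guess. The standard example is search in a sorted array. If the predicted position is off by $\eta$, doubling search finds the key with $O(\log\eta)$ comparisons [BY76, MV21].

Dinitz and Dong [DD26a] asked what survives when the array is replaced by a tree. They showed that $O(\log\eta)$ is impossible in general, that $O(k\log\eta)$ is possible at pathwidth $k$, and that this is tight on some trees. Their experiments start from road and social networks, which must first be replaced by spanning trees. To search the network itself, the natural model is that of Emamjomeh-Zadeh, Kempe and Singhal [EKS16].

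**Definition 1.1.** In *Search on Graphs* we are given a connected $n$-vertex graph $G=(V,E)$ and a prediction $s\in V$. A target $t\in V$ is hidden. A query at $x\ne t$ returns an adversarially chosen neighbor of $x$ on a shortest path to $t$. The goal is to query $t$. The prediction error is $\eta=d(s,t)$, where $d$ is graph distance. Edges have unit length unless stated otherwise.

There are two baselines. Following the answers from $s$ takes $\eta+1$ queries, and the median algorithm of [EKS16] takes $O(\log n)$. On a particular graph both can be far from optimal, because one query at a vertex of high degree may reveal a great deal.

On trees an optimal strategy can be computed in linear time [OP06]. On graphs, Leng and Kempe [LK23] noted that even without predictions, no approximation better than the trivial $O(\log n)$ was known, and no hardness of approximation either. So when a graph allows a prediction to be used well, can an efficient algorithm use it well? And which graphs allow it?

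### 1.1 Our Results

Let $B(r)$ be the ball of radius $r$ around $s$. For $S\subseteq V$, let $\mathrm{OPT}(S)$ be the least worst-case number of queries of a deterministic strategy that is promised $t\in S$. The strategy may be tailored to $G$ and may use unlimited computation. For $S\subseteq B(\rho)$, define $\mathrm{OPT}(S,\rho)$ in the same way, allowing only queries in $B(\rho)$.

#### 1.1.1 Initial lower bound

On general graphs, efficient algorithms can be exponentially worse than the optimum.

**Theorem 1.2.** *Assume $\mathrm{FPT}\ne\mathrm{W}[1]$, and fix a deterministic polynomial-time search algorithm.*

1. *There are instances with arbitrarily large $\eta$, with $n=2^{\Theta(\eta)}$, $V=B(2\eta)$ and $\mathrm{OPT}(V)=O(\log\eta)$, on which it makes $\Omega(\eta)$ queries.*
2. *Suppose positive integer edge lengths are allowed. For every computable, nondecreasing, unbounded $g$, there are arbitrarily large instances with $\mathrm{OPT}(V)\le g(n)$ on which it makes $\Omega(\log n)$ queries.*

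*The implicit constants are absolute.*

On the instances of part 1, the algorithm beats neither baseline by more than a constant factor. Part 2 shows that the trivial $O(\log n)$ approximation is essentially optimal in the weighted model of [EKS16].

#### 1.1.2 Minor-free graphs: upper bounds

Our main result is that excluding a minor removes this exponential gap.

**Theorem 1.3.** *There is a deterministic polynomial-time algorithm which, given $h\ge4$, a $K_h$-minor-free graph and a prediction, finds the target using*
$$O(h^4\log\rho)\cdot \mathrm{OPT}(B(\eta),\rho)$$
*queries, simultaneously for all integers $\rho\ge\max\{\eta,2\}$. If it is also given $\rho\ge2$ and a set $S\subseteq B(\rho)$ containing the target, then $O(h^4\log\rho)\cdot\mathrm{OPT}(S,\rho)$ queries suffice.*

For fixed $h$, the algorithm is therefore $O(\log\eta)$-competitive with every strategy that knows $\eta\ge2$ and stays within distance $\eta^{O(1)}$ of the prediction. Taking $\rho$ to be the diameter removes the restriction on the benchmark. This gives an $O(\log\mathrm{diam}(G))$-approximation, also for search without predictions. We do not know whether the factor $O(\log\eta)$ is achievable against unrestricted strategies.

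The method also gives an absolute bound.

**Theorem 1.4.** *There is a deterministic polynomial-time algorithm which, given $h\ge 4$, a $K_h$-minor-free graph $G$ and a prediction, finds the target using $O(h^4k\log(\eta+2))$ queries. Here $k\ge1$ is the largest pathwidth of a tree that is a subgraph of $G$.*

So on a planar graph, the bound of [DD26a] for its worst spanning tree holds for the graph itself. The parameter $k$ is always $O(\log n)$, whereas a planar graph can have pathwidth $\Omega(\sqrt n)$. The trees of [DD26a] show that the bound $k\log\eta$ cannot be improved in general.

For intuition, imagine a helper who knows $t$ and sends a hint of $O(\log\rho)$ bits before each query. Hints make planning easy. They let us keep the set of possible targets inside a family of only $n^2$ sets, over which we can run a dynamic program.

The main work is to remove the helper. We follow all possible hint sequences at once, with weights, and each sequence requests a query. The popular requests are few, and we answer all of them together with $O(\log\rho)$ real queries. The unpopular requests concern regions that overlap very little, so a median query eliminates a constant fraction of their weight.

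**Robustness.** Interleaving our algorithms with the two baselines gives the best of all their bounds, up to a constant factor.

**Running Time.** The exponent of the running time does not depend on $h$ or $k$. The algorithms are not given $k$ or $\eta$.

#### 1.1.3 Planar lower bound

For a given set of possible targets, the logarithmic loss is nearly necessary.

**Theorem 1.5.** *Assume $\mathrm{FPT}\ne\mathrm{W}[1]$, and let $g$ be computable, nondecreasing and unbounded. Fix a deterministic polynomial-time algorithm that is given a planar graph and a set $S$ containing the target. There are arbitrarily large instances with $\mathrm{OPT}(S)\le g(n)$ on which it makes $\Omega(\log n/\log\log n)$ queries.*

Since we can take $\rho\le n$, the second part of Theorem 1.3 is tight up to a $\log\log\rho$ factor. Both lower bounds are proved in Appendix A.

### 1.2 Related Work

**Algorithms with Predictions.** See [MV21] for a survey. The closest work is [DD26a]. Distributional predictions have been studied for arrays [DIL+24] and for trees [DD26b].

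**Search in trees and graphs.** Our median step adapts that of [EKS16] from vertices to sets. That paper also proves conditional hardness of computing the optimum exactly. On trees, Berendsohn and Kozma [BK22] obtain approximations by restricting a dynamic program to polynomially many search states.

**Techniques.** We use the weak coloring orders of van den Heuvel et al. [HOQ+17]. Lemma 2.3 is known in essence [CEV07, LW24], and we prove the form we need. The closure step in Lemma 3.3 resembles the closure lemma of [DDF+16]. Our descent along the order is related to the splitter game [GKS17], and our splitting of weighted hypotheses to online learning algorithms such as [HLM21].

The planar lower bound starts from the set cover gap of Guruswami and Ren [GR26]; see also [LZ26]. The general lower bound shares their idea of giving short names to vertices. It also uses universal sets, as Alekhnovich and Razborov did for proof search [AR08].

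## 2 Preliminaries and Notation

Logarithms are in base 2. A neighbor $u$ of $x$ is a *valid* answer for $t$ if $d(u,t)=d(x,t)-1$. Let $\mathrm{cone}(x,u)$ be the set of such $t$. Let $I(v,t)$ be the set of vertices on shortest $v$–$t$ paths.

Pathwidth is monotone under taking subgraphs. We need only one further property of it.

**Fact 2.1** [EST94]. *If deleting a vertex from a tree leaves three components of pathwidth at least $j$, then the tree has pathwidth at least $j+1$.*

Given a linear order on $V$, let $W_r(v)$ be the set of vertices $y$ that are the least vertex of some $v$–$y$ path of length at most $r$. In particular $v\in W_r(v)$. The least vertex of any $v$–$v'$ walk of length at most $r$ lies in $W_r(v)\cap W_r(v')$.

**Fact 2.2** [HOQ+17, Lemmas 3.5 and 4.1]. *For $h\ge4$, every $K_h$-minor-free graph has an order in which $|W_r(v)|\le\binom{r+h-2}{h-2}(h-3)(2r+1)$ for all $r$ and $v$.*

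That order is built by repeated breadth-first search, in polynomial time.

Throughout Sections 2 and 3, $G$ is $K_h$-minor-free and carries this order. Fix an integer $\rho\ge2$ and a nonempty set $S\subseteq B(\rho)$, and put
$$U=B(2\rho),\qquad W(v)=W_{6\rho}(v),\qquad \Lambda=\rho^{6h}.$$
Then $|W_r(v)|\le\Lambda$ for all $r\le4\rho^2$, which includes $r=6\rho$. All distances between $U$ and $S$ are at most $3\rho$.

Let $\bar d=\min\{d,3\rho+1\}$. A vertex $v$ is *flat* on $K\subseteq S$ if $\bar d(v,\cdot)$ is constant on $K$. For $v\in U$, this just says that $d(v,\cdot)$ is constant on $K$. For $Z\subseteq V$, the *$Z$-classes* are the parts of the partition of $S$ by the vector $(\bar d(z,t))_{z\in Z}$.

A vertex $x\in Z\cap U$ is *exposed* for a $Z$-class $K$ if $I(x,t)\cap Z=\{x\}$ for $t\in K$. This does not depend on the choice of $t\in K$, since $z\in I(x,t)$ exactly when $d(x,z)+\bar d(z,t)=\bar d(x,t)$. If $x$ is not exposed, then some $z\in Z\setminus\{x\}$ lies in $I(x,t)$ for all $t\in K$. In that case the first step of a shortest $x$–$z$ path is valid for all of $K$.

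**Lemma 2.3 (Few classes).** *There are at most $(2\rho|Z|+1)^{h-1}$ $Z$-classes.*

*Proof.* Consider the $2\rho|Z|$ pairs $(z,r)$ with $z\in Z$ and $r$ an integer in $[d(z,s)-\rho,\,d(z,s)+\rho)$. The class of $t$ is determined by the set of pairs with $d(z,t)\le r$. By the Sauer–Shelah lemma, it suffices to show that these sets shatter no $h$ pairs.

Suppose $(z_1,r_1),\dots,(z_h,r_h)$ are shattered, and let $g_i(v)=d(z_i,v)-r_i$. Put $v$ in $V_i$ if $i$ is the least index minimizing $g_i(v)$. A step toward $z_i$ lowers $g_i$ by one and every other $g_j$ by at most one, so it never leaves $V_i$. By shattering, some $t$ has $g_i(t)\le0<g_j(t)$ for all $j\ne i$. Hence $V_i$ is nonempty, contains $z_i$ and is connected.

For $i\ne j$, take $t$ at which exactly $g_i$ and $g_j$ are nonpositive. Shortest paths from $t$ to $z_i$ and to $z_j$ stay in $V_i\cup V_j$, so $V_i$ and $V_j$ are adjacent. This gives a $K_h$ minor, a contradiction. ∎

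In particular, each $W(x)$ has at most $\Lambda^{2h-2}$ classes.

**Lemma 2.4 (Non-flat vertices).** *Let $x$ be exposed for a $Z$-class $K$, and let $v\in V$ not be flat on $K$. Then $v\notin Z$, and some $v$–$x$ path of length at most $6\rho$ meets $Z$ only in $x$. If $Z=W(x)$, then $x\in W(v)$.*

*Proof.* Let $t\in K$ be nearest to $v$. Since $v$ is not flat, $d(v,t)\le3\rho$. Suppose some $z\in Z$ lies in $I(v,t)$. Then every $t'\in K$ has $d(z,t')=d(z,t)$, so $d(v,t')\le d(v,t)$, and $v$ would be flat. Thus $I(v,t)$ avoids $Z$.

A shortest $v$–$t$ path followed by a shortest $t$–$x$ path contains the required path. The least vertex of that path lies in $W(x)\cap W(v)$. If $Z=W(x)$, this vertex must be $x$. ∎

Consider a family of nonempty sets $K\subseteq S$ with positive weights $w(K)$. A *median* of the family is a vertex $v\in V$ minimizing $\sum_Kw(K)\,d(v,K)$.

**Lemma 2.5 (Median).** *Let $v$ be a median and $u$ a neighbor of $v$. The sets on which $v$ is flat and which meet $\mathrm{cone}(v,u)$ carry at most half of the total weight.*

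*Proof.* A vertex outside $U$ is farther than $s$ from every $K$, so $v\in U$. Each set in question therefore has $d(u,K)=d(v,K)-1$. Every other set has $d(u,K)\le d(v,K)+1$. The claim follows from the minimality of $v$. ∎

## 3 Main Algorithm and Analysis

### 3.1 The Algorithm

**Definition 3.1.** A *hinted strategy* for $S$ consists of a deterministic helper and a deterministic searcher. The *transcript* is the sequence of hints and answers so far. In each round, the helper sends a hint that depends on $t$ and the transcript. The searcher then queries a vertex of $U$ that depends only on the transcript.

After any given transcript, at most $\Lambda^{2h}$ different hints may occur. The strategy has *length* $q$ if every $t\in S$ is queried within $q$ rounds, for all valid answers.

**Theorem 3.2 (Removing hints).** *A hinted strategy of length $q$ yields an ordinary algorithm that always stops after $O(h^4q\log\rho)$ queries, and that finds $t$ if $t\in S$. Its running time is polynomial in $n$, $h$, $q$, $\log\rho$ and the running times of the helper and the searcher.*

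The first ingredient answers many queries at once, up to a short list of possibilities.

**Lemma 3.3 (Listing answers).** *Let $X\subseteq U$ have size $m\ge1$. With $O(h^2\log(hm\rho))$ queries and in polynomial time, we can either find $t$ or output a list of at most $4h\rho m^2$ neighbors for each $x\in X$. If $t\in S$, every list contains an answer valid for $t$.*

*Proof.* Start with $Z=X$. Say that $v\notin Z$ *sees* $x\in X$ if some $v$–$x$ path of length at most $6\rho$ meets $Z$ only in $x$. While some $v\notin Z$ sees $h$ vertices of $X$, add $h$ such paths to $Z$.

Each step adds a connected set of at most $6h\rho$ new vertices that is adjacent to $h$ vertices of $X$. To count the steps, maintain a minor $J$ of $G$ on vertex set $X$, initially without edges. The $h$ vertices cannot already be pairwise adjacent in $J$. So contracting the new set into one of them adds a new edge to $J$. Hence there are at most $\binom m2$ steps, and in the end $|Z|\le4h\rho m^2$.

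Call a $Z$-class *open* if both of the following hold:

- it contains a vertex for which all answers received in this procedure are valid;
- some $x\in X$ that is exposed for it has not been queried in this procedure.

While open classes exist, let $v$ be their median with unit weights. Query $v$. If $v\notin Z$, also query the at most $h-1$ vertices that it sees.

If $v$ is not flat on a class, then by Lemma 2.4 it sees all exposed vertices of that class in $X$, so the class closes. By Lemma 2.5, the number of open classes therefore drops by at least half. By Lemma 2.3 there are $O(h\log(hm\rho))$ iterations, each with at most $h$ queries.

For a queried $x$, list its answer. For any other $x$, list the first step of a shortest path to each $z\in Z\setminus\{x\}$. Suppose $t\in S$ was not found. Its class is not open, so no unqueried $x\in X$ is exposed for it. Every list thus contains a valid answer. ∎

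Now fix a hinted strategy. Each candidate $c\in S$ will carry a simulated transcript that ends with a hint and could occur if $c$ were the target. The searcher's next query is the candidate's *request*.

Candidates are stored in disjoint nonempty weighted *groups*. The members of a group have the same transcript, and hence the same request $x$. They also lie in one $W(x)$-class, which we call the class of the group.

Let $\Gamma=\Lambda^{6h}$. Initially we split $S$ by first hint and by class, and give each group weight $1/\Gamma$. To *advance* a group of weight $w$ with a list of answers, we do the following.

- Each member takes the first listed answer that is valid for it, and is dropped if there is none.
- Each remaining member appends that answer, and the helper's next hint for it, to its transcript.
- We split the members by new transcript and new class. Each new group gets weight $w/(2\Lambda\Gamma)$.

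**Algorithm 1 (Search without hints).** Stop as soon as $t$ is queried. Otherwise, while groups remain, run stage $i=0,1,2,\dots$ with $\omega=\Lambda^{-i}$:

1. Let $X$ be the set of vertices requested by groups of total weight at least $\omega/(8\Lambda^2)$. If $X\ne\emptyset$, apply Lemma 3.3 to it.
2. Process once each group that was present at the start of the stage.
   - If its request is in $X$, advance it with the list from step 1.
   - Otherwise, if its request is not exposed for its class, advance it with one answer that is valid for the whole class.
   - Otherwise, call it *waiting*.
3. While the waiting groups have total weight above $\omega/(2\Lambda)$, query their median $v$. If the answer is $u$, delete every waiting group disjoint from $\mathrm{cone}(v,u)$.

### 3.2 Analysis

#### 3.2.1 Correctness

**Lemma 3.4.** *If $t\in S$, then $t$ belongs to a group until it is queried.*

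*Proof.* Every list used to advance the group of $t$ contains an answer valid for $t$, so step 2 does not drop $t$. Real answers are valid for $t$, so step 3 does not delete its group. ∎

#### 3.2.2 Query Complexity

**Lemma 3.5.** *Stage $i$ starts with total weight at most $\Lambda^{-i}$ and makes $O(h^3\log\rho)$ queries.*

*Proof.* There are at most $\Lambda^{4h}\le\Gamma$ initial groups, so the weight bound holds for $i=0$. Suppose it holds at the start of stage $i$.

Then $|X|\le8\Lambda^2$. Step 1 makes $O(h^2\log\Lambda)=O(h^3\log\rho)$ queries, and its lists have size at most $256h\rho\Lambda^4\le\Lambda^5$. An advanced group therefore has at most $\Lambda^{5+4h}\le\Gamma$ successors. All groups created in step 2 together weigh at most $\omega/(2\Lambda)$.

Consider a query $v$ in step 3. If $v$ is not flat on a waiting group, then it is not flat on the class of that group. By Lemma 2.4, the group's request lies in $W(v)$. There are at most $\Lambda$ such requests, and none is in $X$. So these groups weigh at most $\omega/(8\Lambda)$, which is less than a quarter of the waiting weight.

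Together with Lemma 2.5, this shows that at most three quarters of the waiting weight survives the query. Step 3 thus ends after $O(\log\Lambda)$ queries. The total weight is then at most $\omega/(2\Lambda)+\omega/(2\Lambda)=\Lambda^{-(i+1)}$. ∎

*Proof of Theorem 3.2.* Within $q$ rounds every candidate requests itself, and then no neighbor is a valid answer for it. So a candidate survives at most $q-1$ advances, and every group has weight at least $(2\Lambda\Gamma)^{-q}=\Lambda^{-O(hq)}$.

By Lemma 3.5, no group remains after $O(hq)$ stages, which gives the query bound. By Lemma 3.4, a target in $S$ has been queried by then. There are never more than $n$ groups, which gives the time bound. ∎

#### 3.2.3 Proof of the Main Upper Bound

It remains to construct short hinted strategies. Say that $y$ *anchors* $t\in S$ if $d(y,t)\le\rho$ and $y=\min I(y,t)$. Then $y\in U$. Moreover $y$ is exposed for the $W(y)$-class of $t$, because all other vertices of $W(y)$ are smaller than $y$.

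The next lemma shows that one hint and one query produce an anchor outside a prescribed set.

**Lemma 3.6 (Descent).** *Let $t\in S$ and $X\subseteq V$. Let $z\in X$ be nearest to $t$, and suppose $d(z,t)\le\rho$. If $u$ is a valid answer at $z$, then $y=\min I(u,t)$ anchors $t$ and lies in $W_\rho(u)\setminus X$.*

*Proof.* Both $I(y,t)$ and $I(u,y)$ are contained in $I(u,t)$. So $y$ anchors $t$ and $y\in W_\rho(u)$. Since $y$ is closer to $t$ than $z$ is, $y\notin X$. ∎

A *cell* is the $W(y)$-class of a vertex $t\in S$, for some $y$ that anchors $t$. There are at most $n^2$ cells.

We define families $\mathcal K_j$, starting from $\mathcal K_0=\emptyset$. Let $K$ be a cell or $S$ itself. Put $K$ in $\mathcal K_{j+1}$ if there is a *witness* $x\in B(\rho)$ such that, for every neighbor $u$ of $x$, all cells contained in $K\cap\mathrm{cone}(x,u)$ belong to $\mathcal K_j$. Let $q(S,\rho)$ be the least $j$ with $S\in\mathcal K_j$.

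**Lemma 3.7.** *We have $q(S,\rho)\le\mathrm{OPT}(S,\rho)$. In polynomial time we can compute $q(S,\rho)$ and a polynomial-time hinted strategy for $S$ of length $2q(S,\rho)$.*

*Proof.* If $\mathrm{OPT}(K,\rho)\le j$, then $K\in\mathcal K_j$. This follows by induction on $j$, taking the first query of an optimal strategy as the witness. Hence $q(S,\rho)\le\mathrm{OPT}(S,\rho)\le n$, and the families can be computed directly from their definition.

The hinted strategy keeps a state $(y,K,j)$ such that $t\in K\in\mathcal K_j$, $d(y,t)\le\rho$, and $K$ is either $S$ or a $W(y)$-class. It starts at $(s,S,q(S,\rho))$ with an empty first hint. Until $t$ is queried, it repeats the following.

1. The searcher queries a witness $x$ for $K\in\mathcal K_j$ and receives $u$. Let $Y=W(y)\cup\{x,u\}$ and $X=\bigcup_{v\in Y}W(v)$. Note that $y\in X$.
2. The helper names a vertex $z\in X$ nearest to $t$. The searcher queries $z$ and receives $u'$.
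3. As its next hint, the helper names $y'=\min I(u',t)$ and the $W(y')$-class $K'$ of $t$. The new state is $(y',K',j-1)$.

We check the new state. By Lemma 3.6, $y'$ anchors $t$, so $K'$ is a cell. Also $y'\notin X$, so by Lemma 2.4 every vertex of $Y$ is flat on $K'$. Flatness of $W(y)$ gives $K'\subseteq K$. Flatness of $x$ and $u$, which both lie in $U$, gives $K'\subseteq\mathrm{cone}(x,u)$. Hence $K'\in\mathcal K_{j-1}$.

Since $\mathcal K_0$ is empty, $t$ is queried within $2q(S,\rho)$ rounds. There are at most $\Lambda^3$ possible hints in step 2, and at most $\Lambda\cdot\Lambda^{2h-2}$ in step 3. ∎

*Proof of Theorem 1.3.* We may assume $2\le\rho\le n$ and $h\le n+3$. The statement for a given $S$ follows from Lemma 3.7 and Theorem 3.2.

For unknown $\eta$, compute the cost $q(B(r),\rho)\log\rho$ of every pair of integers $(r,\rho)$ with $0\le r\le\rho$ and $2\le\rho\le n$. For $b=1,2,4,\dots$, consider the pairs of cost at most $b$. If there are any, choose one with the largest $r$ and run the algorithm for $S=B(r)$ with its $\rho$. This run makes $O(h^4b)$ queries wherever the target is.

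Now fix any $\rho\ge\max\{\eta,2\}$. Once $b\ge\mathrm{OPT}(B(\eta),\rho)\log\rho$, the chosen $r$ is at least $\eta$, so the run succeeds. Summing over $b$ proves the bound. ∎

#### 3.2.4 Proof of the Pathwidth Bound

Take $S=B(\rho)$, $R=4\rho^2$ and $M=8\rho+3$. Call $y'$ a *child* of $y$ if $y'\ne y$ and $y\in W_{2\rho}(y')$. Children of $y$ are larger than $y$.

We define sets $Y_j$, starting from $Y_0=V$. Given $Y_j$ and a vertex $y$, scan the children of $y$ in $Y_j$ in decreasing order. *Select* each one that does not lie in $W_R(y'')$ for any previously selected $y''$. Put $y$ in $Y_{j+1}$ if at least $M$ children are selected. Otherwise define
$$X_j(y)=W_{2\rho}(y)\cup\bigcup_{y''\text{ selected}}W_R(y'').$$
This set has at most $M\Lambda$ vertices. It contains $y$ and every child of $y$ in $Y_j$.

**Lemma 3.8.** *For $j\le\rho+1$, every $y\in Y_j$ lies in a tree $T\subseteq G$ of pathwidth at least $j$ such that $y\in W_{2\rho j}(v)$ for all $v\in T$.*

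*Proof.* For $j=0$ take $T=\{y\}$. Now let $j\le\rho$ and $y\in Y_{j+1}$. Take selected children $y_1,\dots,y_M$ of $y$, with trees $T_1,\dots,T_M$ given by induction. These trees contain only vertices larger than $y$.

They are also pairwise disjoint. Indeed, suppose $T_a$ and $T_b$ meet, where $y_a<y_b$. Then there is a $y_b$–$y_a$ walk of length at most $4\rho j\le R$ whose least vertex is $y_a$. So $y_a$ would not have been selected.

Let $P_a$ be a $y$–$y_a$ path of length at most $2\rho$ with least vertex $y$. Say that distinct indices $a,b$ *conflict* if $P_a$ meets $T_b$ or $P_b$ meets $T_a$. Each path meets at most $2\rho$ trees. So every subgraph of the conflict graph has average degree at most $4\rho$, and the conflict graph is $(4\rho+1)$-colorable. As $M>2(4\rho+1)$, some three indices are free of conflicts with each other.

Cut each of their three paths just before it first enters its own tree. The union of the cut paths is connected, contains $y$ and avoids the three trees. Take a spanning tree of this union, and attach each of the three trees by one edge.

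In the resulting tree $T$, deleting the median of the three attachment points separates the three trees. By Fact 2.1, $T$ has pathwidth at least $j+1$. Every vertex of $T$ reaches $y$ in $G$ by a walk of length at most $2\rho j+2\rho$ whose least vertex is $y$. ∎

*Proof of Theorem 1.4.* We first search $B(\rho)$ with $O(h^4k\log\rho)$ queries. If $Y_1,\dots,Y_{\rho+1}$ are all nonempty, then $k\ge\rho+1$ by Lemma 3.8. In that case we follow the answers from $s$ for $\rho+1$ queries.

Otherwise let $j\le\rho$ be least with $Y_{j+1}=\emptyset$. Then $j\le k$ by Lemma 3.8. We give a hinted strategy of length $j+1$. It maintains an anchor $y$ of $t$ with $y\notin Y_{j+1}$, starting from $y=\min I(s,t)\in W_\rho(s)$.

In each round the helper names $y$ and a vertex $z\in X_j(y)$ nearest to $t$, and the searcher queries $z$. Suppose the answer is a neighbor $u$. By Lemma 3.6, $y'=\min I(u,t)$ anchors $t$ and lies in $W_\rho(u)\setminus X_j(y)$.

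Walk from $y$ to $t$ and on to $y'$ along shortest paths. This walk has length at most $2\rho$, and its least vertex is $y$ or $y'$. It is not $y'$, because $y'\notin W_{2\rho}(y)$. So $y'$ is a child of $y$ outside $X_j(y)$, and therefore $y'\notin Y_j$.

We continue with $y'$ and $j-1$. Since $Y_0=V$, the round with $j=0$ must query $t$. Each round has at most $M\Lambda^2\le\Lambda^{2h}$ possible hints, so Theorem 3.2 applies.

Finally, run this procedure for $\rho=2^{2^i}$ with $i=0,1,2,\dots$. It succeeds once $\rho\ge\eta$, and the costs sum to $O(h^4k\log(\eta+2))$. ∎

## A Lower Bounds

Both reductions start from the W[1]-hard problem of deciding whether an $N$-vertex graph $F$ has a clique of size $\kappa\ge2$. We may assume that $N$ exceeds any fixed computable function of $\kappa$, since the other instances can be solved by brute force in FPT time.

### A.1 General Graphs

Let $\ell=\lceil\log N\rceil$. Assume that $(2\ell)^\kappa\le N$ and $\kappa^2\le\log\ell$. For part 2 of Theorem 1.2, also assume $\kappa^2+5\le g(N)$.

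#### A clause game

Call the elements of $[2\ell]$ *names*. For $v\in V(F)$ and names $b,b'$, introduce Boolean variables $p_{v,b}$ and $e_{b,b'}$. Form the following $N^{O(1)}$ clauses:

1. $\bigvee_b p_{v,b}$, for each vertex $v$;
2. $\neg p_{v,b}\vee\neg p_{v',b'}\vee e_{b,b'}$, for each ordered pair of adjacent vertices $v,v'$ and all names $b,b'$;
3. $\bigvee_{i<j}\neg e_{b_i,b_j}$, for each sequence of names $b_1,\dots,b_\kappa$.

A questioner presents clauses adaptively. A responder must pick a literal from each, and may never pick both a literal and its negation.

**Lemma A.1.** *If $F$ has a $\kappa$-clique, the questioner can leave the responder without a legal move within $\kappa^2$ clauses. There is also a polynomial-time responder that makes only legal moves, and that answers any $\ell$ clauses if $F$ has no $\kappa$-clique.*

*Proof.* Given a clique $v_1,\dots,v_\kappa$, present its clauses of type 1 to obtain names $b_1,\dots,b_\kappa$. Clauses of type 2 then force $e_{b_i,b_j}$ for all $i<j$. The matching clause of type 3 has no legal answer. This uses $\kappa+\binom\kappa2+1\le\kappa^2$ clauses.

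The responder keeps a partial injective naming of $V(F)$. It regards $p_{v,b}$ as true exactly when $v$ has name $b$, and $e_{b,b'}$ as true exactly when $b$ and $b'$ name adjacent vertices. On a type 1 clause for an unnamed vertex, it first gives that vertex a name that occurs in no earlier answer. It always answers with a true literal, and gives up if there is none.

Each answer mentions at most two names, so new names are available for $\ell$ rounds. Assigning a new name changes no variable in an earlier answer, so all moves are legal. Only a clause of type 3 can lack a true literal, and then its names form a $\kappa$-clique. ∎

#### Hard instance construction

We use the universal sets of [NSS95]. On $\nu$ variables, there is a family of $2^\ell\ell^{O(\log\ell)}\log\nu$ truth assignments such that any $\ell$ consistent literals are all satisfied by some member. It can be constructed in time polynomial in its size and in $\nu$. Let $\mathcal A$ be this family for our variables, with members repeated so that $|\mathcal A|\ge2$ is a power of two.

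Let $T$ be the complete binary tree of depth $D=\ell+\log|\mathcal A|=\Theta(\ell)$. Label its leaves by assignments so that all of $\mathcal A$ appears below each node of depth $\ell$. For a literal $\alpha$, let $A_\alpha$ be the set of leaves satisfying it. For a leaf $\alpha$, let $A_\alpha=\{\alpha\}$. Below, "leaf" always means a leaf of $T$. Build $G$ as follows.

- Take copies of $T$ that share their leaves and are otherwise disjoint. They are $T_0,T_1,T_2$, and one copy $T_\alpha$ for each literal or leaf $\alpha$.
- In each $T_\alpha$, delete the edges to leaves outside $A_\alpha$. Join each of its vertices of depth $D-1$ to the corresponding vertex of $T_0$ by a *cross edge*.
- For each clause $C$, add a vertex $x_C$. Join it to the root of $T_\alpha$ whenever $\alpha$ is a literal of $C$ or a leaf that falsifies $C$.
- For $i=1,2$, add a vertex $y_i$ adjacent to the root of $T_i$. Join $y_i$ to every $x_C$, and to every non-leaf vertex of every copy other than $T_i$, by a new path of length $D+1$. Call these paths *spokes*.

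The prediction is $s=y_1$. We have $2^D\le n\le N^{O(1)}$, and every vertex is within distance $2(D+1)$ of $s$.

**Lemma A.2.** *Let $t$ be a leaf.*

1. *$d(y_i,t)=d(x_C,t)=D+1$.*
2. *If $v$ is a copy of the node $p$ of $T$, then $d(v,t)=d_T(p,t)+\varepsilon$. Here $\varepsilon=1$ if $v$ is a non-leaf vertex of some $T_\alpha$ with $t\notin A_\alpha$, and $\varepsilon=0$ otherwise.*
3. *Every spoke is the unique shortest path between its ends.*

*Proof.* Give each tree vertex its height in $T$, and give $x_C$ and $y_i$ height $D+1$. The distance between two such vertices is at least their difference in height. This gives the lower bound in (1). It is attained because $T_i$ is complete, and because $x_C$ is adjacent to the root of some $T_\alpha$ with $t\in A_\alpha$.

For the upper bound in (2), follow the tree path in the copy containing $v$, using a cross edge before the last step if necessary. If $v$ is a leaf, use $T_0$.

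For the lower bound, a path through some $x_C$ or $y_i$ has length at least $2D+2-\mathrm{height}(p)\ge d_T(p,t)+2$. Any other path projects to a walk in $T$, so it has length at least $d_T(p,t)$. Equality requires that it use no cross edge and have no interior leaf. It then stays in one copy, and its last edge must be present there.

For (3), any other path from $y_i$ to the end of the spoke passes through a leaf or traverses a different spoke. In either case its length is at least $D+2$. ∎

It follows that the answers at $x_C$ that are valid for a leaf $t$ are exactly the adjacent roots of copies $T_\alpha$ with $t\in A_\alpha$. So a query at $x_C$ returns a literal of $C$ that $t$ satisfies, or identifies $t$ if there is none.

**Lemma A.3.** *If $F$ has a $\kappa$-clique, then $\mathrm{OPT}(V)\le\kappa^2+O(\log D)$.*

*Proof.* Query $y_1$ and $y_2$. Whenever the answer starts a spoke, run binary search on that spoke, abandoning it if an answer leaves the spoke. Every non-leaf vertex lies on a spoke. So by Lemma A.2(3), this finds $t$ unless $t$ is a leaf.

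Next, play the questioner's strategy at the vertices $x_C$. All returned literals are true under the label of $t$, so they are consistent. Hence one of the first $\kappa^2$ answers identifies $t$. ∎

**Lemma A.4.** *There is a polynomial-time adversary that answers $\ell$ queries unless the responder gives up. At all times, its answers are valid for some unqueried leaf.*

*Proof.* The adversary keeps a node $w$ of $T$, initially the root. On a query $v$, it first moves $w$ to a child. If $v$ is a copy of a node $p$, or is interior to a spoke ending at a copy of $p$, it chooses a child whose subtree does not contain $p$. It then answers as follows.

- At $y_i$, it returns the root of $T_i$.
- At a copy of $p$, it steps toward $w$ in the same copy, using $T_0$ if $v$ is a leaf. This step does not enter a leaf, since $w$ has depth at most $\ell<D$. By Lemma A.2(2), it is valid for all leaves below $w$.
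- Inside a spoke, it compares the two routes to the leaves below $w$. The route through $y_i$ has the same length for all of them. By Lemma A.2, the route through the other end takes at most two consecutive integer values. So one direction is valid for all these leaves, and the adversary returns it.
- At $x_C$, it returns the root of $T_\alpha$, where $\alpha$ is the responder's literal.

Some leaf below $w$ satisfies all of the at most $\ell$ returned literals. That leaf has not been queried, and every answer is valid for it. ∎

*Proof of Theorem 1.2.* Run the search algorithm against this adversary. Report "clique" if the responder gives up, and "no clique" if $\ell$ queries are answered. This takes polynomial time, and it is correct whenever $F$ has no $\kappa$-clique.

Since $\mathrm{FPT}\ne\mathrm W[1]$, the test must err on infinitely many instances that do have a clique. On each of these, the algorithm makes more than $\ell$ queries for some leaf target. That target has $\eta=D+1=\Theta(\ell)$, while $\mathrm{OPT}(V)=O(\log\eta)$ by Lemma A.3. This proves part 1.

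For part 2, replace each spoke by a single edge of length $D+1$. Distances between the remaining vertices do not change, so the same adversary works. Each binary search in Lemma A.3 becomes one query. Hence $\mathrm{OPT}(V)\le\kappa^2+5\le g(n)$, while $\ell=\Omega(\log n)$. ∎

### A.2 Planar Graphs

**Fact A.5** [GR26]. *Given $F$, $\kappa$ and $\ell\ge\kappa^2$, one can construct sets $C_1,\dots,C_m$ over a universe $\mathcal U$ in time $N^{O(1)}2^{O(\ell\log\ell)}$ with the following property. If $F$ has a $\kappa$-clique, then at most $\kappa^2$ of the sets suffice to cover $\mathcal U$. Otherwise no collection of at most $\ell$ of them covers $\mathcal U$.*

We take $\ell=\lfloor\log N/\log\log N\rfloor$, so the construction takes polynomial time. Assume that $\kappa^2\le\ell$ and $\kappa^2+1\le g(N)$.

#### Hard instance construction

Let $P=8^\ell|\mathcal U|$. The set $S$ consists of the points $t_j=(0,j)$ for $j=1,\dots,P$, labeled cyclically by $\mathcal U$. We say that $C_i$ *covers* $t_j$ if it contains the label of $t_j$.

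Choose distinct points $a_i=(-1,\beta_i)$ for $i=1,\dots,m$ so that no three segments $a_it_j$ share an interior point. Each new point has only polynomially many forbidden positions, so polynomially bounded integers $\beta_i$ can be chosen greedily.

Draw all segments $a_it_j$, their mirror images $a_i't_j$ in the vertical axis, and the segment $t_1t_P$. Placing a vertex at every crossing gives a plane graph $H$.

All vertices of $H$ have rational coordinates with polynomially bounded numerators and denominators. Consider the straight path from $a_i$ or $a_i'$ to a target, or between two targets. Any other path with the same ends contains a vertex off that line. So in Euclidean length it is longer by at least $N^{-O(1)}$.

Scale all lengths by a large polynomial and round them up. This gives mirror-symmetric positive integer lengths under which each of these straight paths is shorter than every alternative by at least 3.

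Let $c_{ij}$ be the first vertex after $a_i$ on the segment $a_it_j$, let $\lambda_{ij}$ be the length of that first edge, and let $c'_{ij}$ be the mirror image of $c_{ij}$. Let $L$ be $N$ plus ten times the total length of $H$. For each $i$, make the following changes.

- Give the edge $a_ic_{ij}$ length $L+\lambda_{ij}-1$ if $C_i$ covers $t_j$, and $L+\lambda_{ij}+1$ otherwise.
- Replace $a_i'$ by a small plane binary tree with $P$ leaves and unit edges. Join its root to $a_i$ by a unit edge.
- Join the $j$th leaf of this tree to $c'_{ij}$. Choose the length so that the route from $a_i$ through the tree to $c'_{ij}$ has length $L+\lambda_{ij}$.

The $m$ edges from the vertices $a_i$ to the roots can be drawn as nested arcs around the outside, so the graph is planar. Subdividing every edge into unit edges gives $G$, with $N\le n\le N^{O(1)}$.

We analyze $G$ in terms of the graph before subdivision. Call $a_i$ together with its tree *gadget $i$*. Call the crossings and targets the *core*, and call the edges between gadgets and the core *long*. The core is connected. By the choice of $L$, a shortest path to a target uses no long edge if it starts in the core, and exactly one if it starts in a gadget.

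The margin of 3 now determines the answer at $a_i$. If $C_i$ covers the target $t_j$, the answer is the edge toward $c_{ij}$, which identifies $t_j$. Otherwise the answer is the root of the tree. So if $F$ has a $\kappa$-clique, then $\mathrm{OPT}(S)\le\kappa^2+1\le g(n)$.

**Lemma A.6.** *For each vertex $v$ of $G$, we can compute an index $i$ and a partition of $S\setminus\{v\}$ into at most seven intervals with the following property. For each interval, a single answer at $v$ is valid for all of its targets that are not covered by $C_i$.*

*Proof.* For $v=a_i$, answer with the root. If $v$ is a target, answer along the axis, which gives at most two intervals.

For the other vertices we use two auxiliary graphs. Let $G^-$ be the left half of the construction, including the axis, with each long edge reset to length $L+\lambda_{ij}$. Let $G^+$ be the right half, including the axis and the trees, with each $a_i$ attached only to its root. Each can be drawn in a half-plane with the targets in order on its boundary.

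Suppose $C_i$ does not cover $t$. Then every vertex of the core or of gadget $i$ has the same distance to $t$ in $G$ as in either auxiliary graph that contains it:

- For a core vertex, reflect a shortest path into the relevant half.
- For $a_i$, the distance in all three graphs is $L$ plus the length of the straight path in $H$.
- From a tree vertex, a shortest path either passes through $a_i$ or enters the right half of the core directly.

Now let $v_1,\dots,v_r$ be the first vertices of the unsubdivided graph that are reached from $v$ in each direction. If $v$ is a crossing, omit the directions along long edges, which are never valid. Then $r\le4$. These vertices lie in one auxiliary graph $G^\pm$, and they belong to the core and to at most one gadget $i$. If no gadget is involved, choose $i$ arbitrarily.

Let $\theta_b$ be the length of the edge, or part of an edge, from $v$ to $v_b$. Assign each vertex $z$ of $G^\pm$ to the least $b$ minimizing $\theta_b+d_{G^\pm}(v_b,z)$. If a target not covered by $C_i$ is assigned to $b$, then the step toward $v_b$ is valid for it.

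As in Lemma 2.3, each nonempty part of this assignment is connected. By planarity, two parts cannot alternate as $b,b',b,b'$ along the axis. A sequence on four symbols with no such alternation has at most seven runs. ∎

*Proof of Theorem 1.5.* The adversary keeps an interval of targets, initially $S$. On each query it applies Lemma A.6 and records the set $C_i$. It keeps the longest piece of its interval and gives the answer for that piece.

Each query preserves at least one eighth of the interval. So through $\ell$ queries, the interval contains every label. As long as the recorded sets do not cover $\mathcal U$, all answers are valid for some unqueried target.

Run the algorithm against this adversary for up to $\ell$ queries. Report "clique" as soon as the recorded sets cover $\mathcal U$, and "no clique" if they never do. This takes polynomial time. By Fact A.5, it is correct whenever $F$ has no $\kappa$-clique.

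Since $\mathrm{FPT}\ne\mathrm W[1]$, the test errs on infinitely many instances with a clique. On each of them $\mathrm{OPT}(S)\le g(n)$, while the algorithm makes more than $\ell=\Omega(\log n/\log\log n)$ queries. ∎
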